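\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\S{{\cal S}}
\def\M{{\cal M}}
\def\cB{{\cal B}}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cK{{\cal K}}
\def\cL{{\cal L}}
\def\cR{{\cal R}}
\def\E{{\bf E}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\NN{\mathbb{N}}
\def\a{\alpha}
\def\th{\theta}
\def\aff{{\rm aff}\,}
\def\med{\medskip\par\noindent}

\begin{document}

\begin{center}
{\Large\bf The Memory of Optimal Arithmetic Predictors for Sources with
Generic Linear, Interval and Monotone Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the memory needed for sequential probability assignment when a
memoryless source over $m$ symbols is known to lie in a polytope $\S$. For
such sources Drmota, Shamir and Szpankowski proposed a modified
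Krichevsky--Trofimov estimator. We consider all algorithms that do not know the
sequence length, store real numbers, and spend a bounded number of exact
arithmetic operations and comparisons on each symbol. We require the average
redundancy to attain the optimal asymptotic formula, constant term included,
for almost every source in $\S$. We find the least number of registers exactly
in three cases. For generic linear constraints it is
$m-1+\sum_F\binom{m-1}{\dim F}$, summed over the faces of $\S$ not contained in
the boundary of the simplex. For monotone distributions it is $2^{m-1}+m-1$.
For interval constraints inside the open simplex it is always exponential in
$m$, and equals $3^{m-1}+m-1$ for almost all endpoints. The lower bounds
persist for programs using $o(\log n)$ operations on the $n$th symbol. They are
the price of the exact constant: if an excess redundancy $\varepsilon>0$ is
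allowed, $m$ registers suffice.
\end{abstract}

\section{Introduction}

A universal model is judged by its redundancy and by the cost of running it.
For unconstrained memoryless sources over $[m]=\{1,\ldots,m\}$, $m\ge2$, the
estimator of Krichevsky and Trofimov (KT) \cite{kt} does well on both counts.
It keeps $m$ counters, and by Clarke and Barron \cite{cb} its redundancy has
the optimal constant term at every interior point of the simplex
\[
\Theta=\{\th:\ \th_i\ge0,\ \th_1+\cdots+\th_m=1\}.
\]

Now suppose that $\th$ lies in a convex polytope $\S\subseteq\Theta$ of full
dimension. The benchmark for the average redundancy on $n$ symbols drops to
\begin{equation}\label{eq-R}
R_n(\S)=\frac{m-1}2\log\frac n{2\pi e}
+\log\int_\S\frac{d\th}{\sqrt{\th_1\cdots\th_m}},
\end{equation}
where $d\th=d\th_1\cdots d\th_{m-1}$ and logarithms are natural. For $m=2$,
Shamir, Tjalkens and Willems \cite{stw} gave a low-complexity estimator which
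adds two correction terms to KT. Drmota, Shamir and Szpankowski \cite{dss}
treated all $m$, with interval constraints and monotone distributions as their
main examples. They obtained (\ref{eq-R}) as the asymptotic average minimax
redundancy, together with an estimator that multiplies KT by a quotient of two
$(m-1)$-dimensional integrals over $\S$. These integrals change with every
symbol. No rule for updating them is given for $m>2$, and it is remarked in
\cite{dss} that the technique of \cite{stw} appears limited to two symbols.

In this paper we determine how far that algorithm can be improved. For generic
polytopes (Theorem~\ref{th-gen}), interval constraints (Theorem~\ref{th-box})
and monotone distributions (Theorem~\ref{th-mon}) we give exact updates whose
arithmetic cost does not depend on $n$. Our main contribution is the converse.
No algorithm with bounded arithmetic per symbol attains (\ref{eq-R}) up to
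$o(1)$ with even one register fewer than these updates use. For both examples
of \cite{dss} the number of registers is exponential in $m$.
Theorem~\ref{th-lim} shows what happens when the requirement on time or on
redundancy is relaxed.

We know of no earlier lower bound for this problem, and the closest work lies
outside source coding. Our updates are contiguity relations of the kind
familiar for hypergeometric integrals, where the number $\binom{m-1}{d}$ is
classical \cite{ak}. Koyama \cite{koyama} showed that Gaussian probabilities of
polyhedra in general position satisfy a linear differential system whose rank
is the number of faces. Such ranks limit only linear methods. For nonlinear
algorithms the relevant quantity is a transcendence degree, as in Sontag's
realization theory \cite{sontag}. Our task is therefore to prove that integrals
over the faces of $\S$ are \emph{algebraically} independent. For this we adapt
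tools from difference equations \cite{ps,hs} and symbolic summation
\cite{gosper,karr,schneider}.

Section 2 describes the model and states the results. Section 3 contains the
proofs, apart from two algebraic lemmas that are proved in the Appendix.

\section{Main Results}

We first specify the algorithms. An \emph{$r$-register predictor} consists of
an initial state $s_0\in\RR^r$ and semialgebraic maps
$U_1,\ldots,U_m:\RR^r\to\RR^r$ and $g:\RR^r\to\Theta$. It assigns the
probabilities
\[
Q(i\,|\,x^n)=g_i(s_n),\qquad s_n=U_{x_n}(s_{n-1}).
\]
Recall that a map is semialgebraic if its graph is a finite Boolean combination
of sets defined by polynomial inequalities. No continuity is assumed. The model
covers every program that uses arbitrary real constants and a bounded number of
arithmetic operations, roots and comparisons per symbol, however large the
bound. Only the numbers carried from one symbol to the next are counted.

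Let $D_n(P^\th\|Q)$ be the Kullback--Leibler divergence on sequences of length
$n$. We call a sequential assignment $Q$ \emph{efficient} on $\S$ if
\begin{equation}\label{eq-eff}
D_n(P^\th\|Q)\le R_n(\S)+o(1)\qquad\mbox{for almost every }\th\in\S .
\end{equation}
The $o(1)$ may depend on $\th$. We write $r(\S)$ for the least number of
registers of an efficient predictor.

Every polytope in $\Theta$ can be written as
\begin{equation}\label{eq-S}
\S=\{\th\in\Theta:\ \ell_j(\th)\ge0,\ 1\le j\le q\},\qquad
\ell_j(\th)=\sum_{i=1}^m c_{ji}\th_i .
\end{equation}
A nonempty face of $\S$, possibly $\S$ itself, is \emph{inner} if it is not
contained in the boundary of $\Theta$.

\begin{theorem}\label{th-gen}
Let the coefficients $c_{ji}$ be algebraically independent over $\mathbb Q$,
as is the case for almost every choice, and let the polytope (\ref{eq-S}) be
nonempty. Then
\[
r(\S)=m-1+\sum_{F\ {\rm inner}}\binom{m-1}{\dim F}.
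\]
\end{theorem}

Without constraints this gives $m$, so KT is optimal. One generic constraint
cutting $\Theta$ raises the number to $2m-1$. A generic simplex in the interior
of $\Theta$ needs $m-1+\binom{2m-1}{m-1}$ registers. The term contributed by
$F$ is the maximum likelihood degree \cite{chks} of its affine hull.

\med
{\bf Interval Constraints}. The two examples of \cite{dss} are not generic and
need a different proof. First consider
\begin{equation}\label{eq-box}
\S=\{\th\in\Theta:\ a_i\le\th_i\le b_i,\ i<m\},\qquad
0<a_i<b_i,\quad \sum_{i<m}b_i<1 .
\end{equation}
A face is given by a set $T\subseteq[m-1]$ of free coordinates and by values
$c_i\in\{a_i,b_i\}$ for $i\in[m-1]\setminus T$. Its \emph{type} is $(T,s)$,
where $s=1-\sum c_i$. Let $N$ be the number of types with $T\ne\emptyset$. Let
$\rho$ be the rank of the multiplicative subgroup of $\RR_{>0}^m$ generated by
the coordinatewise quotients of vertices of $\S$.

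\begin{theorem}\label{th-box}
For every $\S$ of the form (\ref{eq-box}) we have $r(\S)=m+N+\rho$. In
particular,
\[
(m+1)2^{m-2}+m-1\ \le\ r(\S)\ \le\ 3^{m-1}+m-1,
\]
with equality on the right for almost all endpoints.
\end{theorem}

For $m=2$ the answer is $4$, which corresponds to the two counts and the two
correction terms of \cite{stw}.

\med
{\bf Monotone Distributions}. Let
$\M=\{\th\in\Theta:\th_1\le\cdots\le\th_m\}$.

\begin{theorem}\label{th-mon}
For every $m\ge2$ we have $r(\M)=2^{m-1}+m-1$.
\end{theorem}

The algorithms attaining Theorems~\ref{th-box} and \ref{th-mon} are the
recursions (\ref{eq-recbox}) and (\ref{eq-recmon}) below. Their initial states
are constants that depend only on the polytope.

\begin{remark}
Many faces do not by themselves force a large memory. The constraints
$a_i\le\th_i/(\th_i+\cdots+\th_m)\le b_i$ for $i<m$, with $0<a_i<b_i<1$, define
a combinatorial cube, just as (\ref{eq-box}) does. But these $m-1$ quotients
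are independent under every Dirichlet law. The problem thus splits into $m-1$
binary ones, and $m+2(m-1)$ registers suffice.
\end{remark}

\med
{\bf Relaxing the Requirements}. Finally, we allow more time or more
redundancy.

\begin{theorem}\label{th-lim}
{\rm(i)} Let $\S$ be as in one of Theorems~\ref{th-gen}--\ref{th-mon}. Consider
a fixed program, possibly with loops, that uses real constants,
$+,-,\times,/$ and comparisons. Suppose that it is efficient on $\S$ and
carries fewer than $r(\S)$ numbers between symbols. Then it spends
$\Omega(\log n)$ operations on some symbol of some sequence of length $n$. For
interval constraints, $O(\log n)$ operations per symbol suffice to go below
$r(\S)$.

{\rm(ii)} For every polytope $\S$ of full dimension and every $\varepsilon>0$
there is an $m$-register predictor with
$D_n(P^\th\|Q)\le R_n(\S)+\varepsilon+o(1)$ at all interior points of $\S$.
\end{theorem}

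\section{Analysis and Proofs}

We first reduce the lower bounds to an algebraic question, and then answer it
for each class of polytopes.

\subsection{From Redundancy to Transcendence Degree}

Write $\th^\a=\prod_i\th_i^{\a_i}$, $\a_A=\sum_{i\in A}\a_i$ and
$\a_+=\a_{[m]}$. Let $1_A$ be the indicator vector of $A$. The estimator of
\cite{dss} is the mixture
\[
M(x^n)=\frac{Z(k+{\bf 1/2})}{Z({\bf 1/2})},\qquad
Z(\a)=\int_\S\th^{\a-{\bf 1}}\,d\th,
\]
where $k\in\NN^m$ is the vector of symbol counts of $x^n$.

We use the following theorem of Clarke and Barron \cite{cb}. If a prior density
$w$ is positive and continuous at an interior point $\th$ of $\Theta$, then its
mixture $M^w$ satisfies
\begin{equation}\label{eq-cb}
D_n(P^\th\|M^w)=\frac{m-1}2\log\frac n{2\pi e}
-\log\left(w(\th)\sqrt{\th_1\cdots\th_m}\right)+o(1).
\end{equation}
The next observation may well be folklore.

\begin{lemma}\label{lem-rigid}
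The mixture $M$ is efficient on $\S$, and no other sequential assignment is.
\end{lemma}

\begin{proof}
By (\ref{eq-cb}), $D_n(P^\th\|M)=R_n(\S)+o(1)$ in the interior of $\S$. If $Q$
is efficient, then $\liminf\E_\th\log(Q(X^n)/M(X^n))\ge0$ for almost every
$\th\in\S$. Jensen's inequality gives $\liminf\E_\th\sqrt{Q/M}\ge1$.
Integrating against the prior of $M$ and using Fatou's lemma, we find
\[
\liminf_{n\to\infty}\sum_{x^n}\sqrt{Q(x^n)M(x^n)}\ge1 .
\]
By Cauchy--Schwarz the sum is at most $1$ and nonincreasing in $n$. Hence it
equals $1$ for all $n$, and $Q=M$.
\end{proof}

Let $\cB$ be the ring of functions holomorphic on $\{\Re\a_i>0,\ i\in[m]\}$
that grow at most polynomially on $\{\Re\a_i\ge1,\ i\in[m]\}$. It contains $Z$.
Let $\cF$ be its field of fractions, and let $K=\CC(\a)\subset\cF$ be the field
of rational functions. The \emph{shift} $\sigma_i$ replaces $\a_i$ by $\a_i+1$,
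and $\Delta_i=\sigma_i-1$. We need two facts.

\begin{itemize}
\item[(U)] An element of $\cB$ that vanishes on a set $\a^0+\NN^m$ is zero.
\item[(C)] An element of $\cF$ that is fixed by all shifts is constant.
\end{itemize}

Fact (U) is Carlson's theorem, applied in one variable at a time. For (C), let
$f/h$ be fixed and choose $\a^0$ so that $h$ has no zero on $\a^0+\NN^m$. Then
apply (U) to $f-ch$ with $c=f(\a^0)/h(\a^0)$.

Let $V$ be the $K$-vector space spanned by the functions $Z(\a+u)$,
$u\in\NN^m$. It is stable under shifts. Let $\cL$ be the field generated over
$K$ by the posterior moments $\mu_u=Z(\a+u)/Z(\a)$. It contains every quotient
of nonzero elements of $V$.

\begin{lemma}\label{lem-trdeg}
The number $r(\S)$ is at least the transcendence degree of $\cL$ over $\CC$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-rigid}, an efficient $r$-register predictor computes $M$.
At $\a=k+{\bf 1/2}$ the moment $\mu_u$ is the conditional probability of a
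fixed continuation with counts $u$. It is therefore a semialgebraic function of
the current state.

So is $\a$, by the score matching identity of \cite{hyv}. Indeed, let
$p=(\prod_i\th_i)^2\prod_j\ell_j$, omitting any zero forms, and let
$\xi_i=\nabla\log\th_i$ in the coordinates $\th_1,\ldots,\th_{m-1}$. The vector
field $p\,\xi_i\,\th^{\a-{\bf 1}}$ vanishes on the boundary of $\S$.
Integrating its divergence gives
\[
\sum_{l=1}^m(\a_l-1)\,\E\big[p\,\langle\xi_i,\xi_l\rangle\big]
=-\E\big[{\rm div}(p\,\xi_i)\big],\qquad i\in[m],
\]
where $\E$ refers to the density $\th^{\a-{\bf 1}}/Z(\a)$ on $\S$. The brackets
contain polynomials in $\th$. The matrix on the left is positive definite,
because no nontrivial combination of the $\log\th_i$ is constant on $\S$. Thus
$\a$ is a rational function of finitely many moments.

Now let $f_1,\ldots,f_d$ be algebraically independent functions chosen among
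the $\a_i$ and the $\mu_u$. By (U), no nonzero polynomial vanishes at all the
points $(f_1,\ldots,f_d)(k+{\bf 1/2})$, $k\in\NN^m$. These points lie in a
semialgebraic image of $\RR^r$, and the Zariski closure of such an image has
dimension at most $r$ \cite[Section 2.8]{bcr}. Hence $r\ge d$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-gen}}

Any $m$ of the linear forms $\th_1,\ldots,\th_m$, $\sum_i\th_i$,
$\ell_1,\ldots,\ell_q$ are linearly independent. We refer to this as general
position. In particular, $\S$ is a simple polytope of full dimension. An inner
face $F$ of dimension $d$ is cut out by equations $\ell_j=0$, $j\in J$, with
$|J|=m-1-d$.

For $I\subseteq[m]$ with $|I|=d$, let $w(F,I)$ be the point of the affine hull
$\aff F$ whose coordinates in $I$ vanish. Its other coordinates are nonzero.
For $|I|=d$ and $|U|=d-1$ we set
\[
Y_{F,I}=\int_F\th^{\a-1_I},\qquad X_{F,U}=\int_F\th^{\a-1_U}.
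\]
The integrals use $d$-dimensional volume, which is a point mass if $d=0$. They
lie in $\cB$, since the coordinates that vanish at any given point of $F$ are
part of an affine coordinate system on $\aff F$. We call $Y_{F,I}$ \emph{basic}
if $m\notin I$. The basic integrals form a vector $Y$ of length
$\kappa=\sum_F\binom{m-1}{\dim F}$.

\med
{\bf The recursion}. On $\aff F$ we have
$\th_i=w_i(F,I)+\sum_{l\in I}\lambda_{il}\th_l$ with constants $\lambda_{il}$
depending on $F$ and $I$. Therefore
\begin{equation}\label{eq-rec1}
\sigma_iY_{F,I}=w_i(F,I)\,Y_{F,I}+\sum_{l\in I}\lambda_{il}\,X_{F,I\setminus l}.
\end{equation}
Next let $d\ge1$, and let $z$ lie on the line in $\aff F$ where the coordinates
in $U$ vanish. The divergence of $(\th-z)\th^{\a-1_U}$ within $\aff F$ is
\[
\th^{\a-1_U}\Big(\a_++1-\sum_{p\notin U}\a_pz_p/\th_p\Big).
\]
The divergence theorem gives, for large $\a$ and then by analyticity,
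\begin{equation}\label{eq-rec2}
(\a_++1)X_{F,U}=\sum_{p\notin U}\a_pz_p\,Y_{F,U\cup p}
+\sum_G\delta_G(z)\,Y_{G,U}.
\end{equation}
Here $G$ runs over the inner facets of $F$, and $\delta_G(z)$ is the signed
distance from $z$ to $\aff G$.

Suppose that $m\notin U$. By general position $z_m$ is not constant on the
line. Subtracting two instances of (\ref{eq-rec2}) thus expresses
$\a_mY_{F,U\cup m}$ through basic integrals. Together with (\ref{eq-rec1}) and
(\ref{eq-rec2}) this yields
\begin{equation}\label{eq-sys}
\sigma_iY=A_i(\a)Y,\qquad i\in[m],
\end{equation}
with rational matrices $A_i$ that have no poles for positive $\a$.

The function $\sigma_iZ$ is a fixed multiple of $Y_{\S,[m]\setminus i}$, and
$Z=\sum_i\sigma_iZ$. Hence $V$ lies in the $K$-span of $Y$. Moreover, we can
compute $M$ by storing $\a$ and the $\kappa-1$ quotients of the other entries
of $Y$ by the first. This proves $r(\S)\le m+\kappa-1$.

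For $\sigma_m$ we may always choose $z_m=0$ in (\ref{eq-rec2}). Then
\begin{equation}\label{eq-W}
\sigma_mY=\Big(W+\frac{B}{\a_++1}\Big)Y,\qquad W={\rm diag}\big(w_m(F,I)\big),
\end{equation}
where the entries of $B$ are polynomials in $\a_1,\ldots,\a_{m-1}$.

\med
{\bf The entries of $W$}. Put $P=[m-1]\setminus I$, so that $|P|=|J|$. By
Cramer's rule,
\[
w_m(F,I)=\frac{\det(c_{jp})_{j\in J,\,p\in P}}
{\det(c_{jp}-c_{jm})_{j\in J,\,p\in P}} .
\]
The single entry with $J=\emptyset$ is $1$. For the other entries, the
numerators are distinct irreducible polynomials in the $c_{ji}$ and do not
involve the last column. The denominators are irreducible and do involve it.
So these entries are multiplicatively independent. Denoting all diagonal
entries by $W_1,\ldots,W_\kappa$, we conclude that
\begin{equation}\label{eq-nonres}
\prod_cW_c^{\nu_c}\ne1\qquad\mbox{for all }\nu\in\mathbb Z^\kappa\setminus\{0\}
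\mbox{ with }\sum_c\nu_c=0 .
\end{equation}
In particular the $W_c$ are distinct.

\med
{\bf Linear independence}. We show that $\dim V\ge\kappa$. For an inner face
$F$ let
\[
p_F=\Big(\prod_i\th_i\prod_{j\notin J}\ell_j\Big)^{2m},\qquad
\Psi_F=\int_Fp_F\,\th^\a .
\]
Consider $p_F\th^\a$ on $\{\th\in\Theta:\ell_j\ge0,\ j\notin J\}$, extended by
zero to $\aff\Theta$. This is a $C^m$ function. Take affine coordinates that
include the $\ell_j$, $j\in J$, differentiate once in each of these $\ell_j$,
and integrate over $\S$. The result is a nonzero constant multiple of $\Psi_F$.
The integrand is $\th^\a$ times a polynomial in $\a$ and $\th$, so
$\Psi_F\in V$.

We claim that the $\kappa$ functions $\sigma_m^e\Psi_F$,
$0\le e<\binom{m-1}{\dim F}$, are linearly independent over $K$. Suppose that
$\sum_{F,e}P_{F,e}(\a)\,\sigma_m^e\Psi_F=0$ with polynomials $P_{F,e}$, not all
zero. Define differential operators on $\RR^m$ by
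\[
{\cal D}_F=p_F\sum_e\th_m^e\,P_{F,e}(\th_1\partial_1,\ldots,\th_m\partial_m).
\]
Then $\sum_F\int_F{\cal D}_Ff=0$ for every monomial $f$ divisible by
$\th_1\cdots\th_m$. By polynomial approximation, the same holds for every
smooth $f$ with compact support in the open positive orthant.

Fix a face $F$ of largest dimension for which some $P_{F,e}\ne0$. If $f$ is
supported near a given relative interior point of $F$, then only $F$
contributes, so
\begin{equation}\label{eq-local}
\int_{\aff F}{\cal D}_Ff=0 .
\end{equation}
Integration by parts along $\aff F$ brings the left side to the form
$\sum_\beta\int_{\aff F}q_\beta\,\partial_\perp^\beta f$. Here the $q_\beta$
are polynomials and the $\partial_\perp^\beta$ are derivatives normal to
$\aff F$. Normal derivatives can be prescribed independently. Hence the
$q_\beta$ vanish on an open set, and so identically. Thus (\ref{eq-local})
holds for \emph{every} sufficiently smooth $f$ of compact support in $\RR^m$.

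We apply this in other orthants. Let $I\subseteq[m-1]$, $|I|=\dim F$, and
$w=w(F,I)$. On $\aff F$ we have $\th_m/w_m=1-\sum_{l\in I}\eta_l\th_l$, where
all $\eta_l\ne0$ by general position. The set
\[
\Omega_I=\{\th\in\aff F:\ \eta_l\th_l>0\ (l\in I),\quad
\th_p/w_p>0\ (p\notin I)\}
\]
is bounded and is the intersection of $\aff F$ with an open orthant. On it,
$\th_m/w_m$ is positive and has supremum $1$. Take
$f=\prod_i|\th_i|^{\a_i}$ on that orthant and $f=0$ elsewhere, with a smooth
cutoff far from $\Omega_I$. When all $\a_i$ are large, (\ref{eq-local}) gives
\[
\sum_eP_{F,e}(\a)\,
\frac{\int_{\Omega_I}\th_m^e\,p_F\prod_i|\th_i|^{\a_i}}
{\int_{\Omega_I}p_F\prod_i|\th_i|^{\a_i}}=0\qquad\mbox{for every such }I .
\]
Fix $\a_1,\ldots,\a_{m-1}$ and let $\a_m\to\infty$. The matrix of this square
system tends to the invertible Vandermonde matrix $(w_m(F,I)^e)$. Hence
$P_{F,e}(\a)=0$ for all large $\a_m$. Since the other $\a_i$ were arbitrary
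large numbers, every $P_{F,e}$ is zero. This contradiction proves the claim,
and $Y$ is a basis of $V$.

\med
{\bf Algebraic independence}. The last step is the following lemma, proved in
the Appendix.

\begin{lemma}\label{lem-diag}
Let a basis $Y$ of $V$ satisfy (\ref{eq-W}) and (\ref{eq-nonres}). Then no
nonzero homogeneous polynomial over $K$ vanishes at $Y$.
\end{lemma}

The $\kappa-1$ stored quotients are thus algebraically independent over $K$,
and they lie in $\cL$. Lemma~\ref{lem-trdeg} gives $r(\S)\ge m+\kappa-1$, which
proves Theorem~\ref{th-gen}.

\subsection{Proof of Theorems~\ref{th-box} and \ref{th-mon}}

Here (\ref{eq-nonres}) can fail. We use instead a gamma factor that
distinguishes the vertices from all other inner faces.

Let $\cH\subset\cF$ be the multiplicative group generated by the powers
$c^{\a_i}$, $c>0$, and the beta functions $B(\a_A,\a_{A'})$ for disjoint
nonempty $A,A'\subseteq[m]$. Each $h\in\cH$ has the form
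\[
h=\prod_ic_i^{\a_i}\prod_A\Gamma(\a_A)^{\nu_A(h)},
\]
and $\sigma_ih/h\in K$. The exponent $\nu_A(h)$ is the order of the pole along
each hyperplane $\a_A=-1,-2,\ldots$. So the representation is unique, and only
$h=1$ is rational.

The elements of $\cH$ are linearly independent over $K$. Otherwise take a
shortest relation, normalized to $1+\sum_{h\ne1}f_hh=0$. Applying $\Delta_i$
gives a shorter one, so each $f_hh$ is fixed by all shifts. By (C) this makes
$h$ rational, a contradiction. Let $\cR$ be the ring spanned by $\cH$ over $K$.
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem-tri}
Let $\deg:\cH\to\mathbb Z$ be a homomorphism. Let finitely many functions
$u_\phi\in\cF$ be arranged in levels $0,1,2,\ldots$, where level $0$ consists
of the single function $1$. For $\phi$ of level $d\ge1$ assume that
\[
\Delta_iu_\phi=\sum_{\psi\ {\rm of\ level}\ d-1}c_{i\phi\psi}\,u_\psi,
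\qquad i\in[m],
\]
where $c_{i\phi\psi}$ is a $K$-combination of elements of $\cH$ of degree $1$
if $d=1$, and of degree $0$ if $d\ge2$.

Suppose that the $u_\phi$ of positive level are algebraically dependent over
$\cR$. Then there are a level $d\ge1$ and constants $\gamma_\phi$ indexed by
that level, not all zero, such that for every $\psi$ of level $d-1$ some
$g_\psi\in\cR$ satisfies
\begin{equation}\label{eq-tel}
\Delta_ig_\psi=\sum_\phi\gamma_\phi c_{i\phi\psi},\qquad i\in[m].
\end{equation}
\end{lemma}

To exclude (\ref{eq-tel}) we use the terms
\[
\omega_t(x,z)=\frac{t^x(1-t)^z}{B(x,z)},\qquad 0<t<1,
\]
where $x$ and $z$ are nonconstant affine functions of $\a$ with
$\sigma_ix=x+1$ and $\sigma_iz=z$. We claim that
\begin{equation}\label{eq-gosper}
\Delta_i(f\omega_t)\ne\gamma\,\omega_t/x\qquad
\mbox{for all } f\in K,\ \gamma\in\CC\setminus\{0\}.
\end{equation}
The argument is of Gosper's type \cite{gosper}. Equality would mean
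\[
t(x+z)f(x+1)-xf(x)=\gamma,
\]
where we view $f$ as a function of $x$ over the algebraic closure of the field
of the other variables. Suppose that $f$ has a pole. Let $p$ and $p'$ be the
largest and smallest poles in its class modulo $\mathbb Z$. Regularity of the
left side at $p$ and at $p'-1$ forces $p=0$ and $p'-1=-z$. Then $z$ is an
integer, which is false. So $f$ is a nonzero polynomial in $x$. Since $t\ne1$,
the left side has positive degree, and (\ref{eq-gosper}) follows.

\med
{\bf Monotone distributions}. Let $\pi=(B_1,\ldots,B_l)$ be one of the
$2^{m-1}$ partitions of $[m]$ into consecutive blocks, and set
\[
Z_\pi=\frac1{\Gamma(\a_+)}\int_{0<t_1<\cdots<t_l}
\prod_{j=1}^lt_j^{\a_{B_j}-1}e^{-|B_j|t_j}\,dt .
\]
Integrating out $\sum_j|B_j|t_j$ shows that $Z_\pi\in\cB$ and that the
partition into singletons gives $Z$. The partition with one block gives
$m^{-\a_+}$.

Let $\pi^j$ be obtained by merging $B_j$ and $B_{j+1}$, and put
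$Z_{\pi^0}=Z_{\pi^l}=0$. Integration by parts in $t_j$ yields
\begin{equation}\label{eq-recmon}
\sigma_iZ_\pi=\frac{\a_{B_j}Z_\pi+Z_{\pi^{j-1}}-Z_{\pi^j}}{\a_+\,|B_j|},
\qquad i\in B_j .
\end{equation}
Storing $\a$ and the nontrivial quotients $Z_\pi/Z$ proves
$r(\M)\le m+2^{m-1}-1$. Solving (\ref{eq-recmon}) for
$Z_{\pi^1},Z_{\pi^2},\ldots$ in turn shows that every $Z_\pi$ lies in $V$.

For the lower bound put
\[
h_\pi=\frac1{\Gamma(\a_+)}\prod_j\Gamma(\a_{B_j})|B_j|^{-\a_{B_j}}\in\cH,
\qquad u_\pi=Z_\pi/h_\pi,
\]
and give $\pi$ the level $l-1$. Then (\ref{eq-recmon}) becomes
\[
\Delta_iu_\pi=\frac{h_{\pi^{j-1}}u_{\pi^{j-1}}-h_{\pi^j}u_{\pi^j}}
{\a_{B_j}h_\pi},\qquad i\in B_j,
\]
with the terms for $\pi^0$ and $\pi^l$ omitted. Take $\deg=\nu_{[m]}$. The
degree of $h_\pi$ is $0$ at level $0$ and $-1$ at all other levels, so
Lemma~\ref{lem-tri} applies. For $i=1$ we have
\[
\Delta_1u_\pi=-\frac{\omega_t(\a_{B_1},\a_{B_2})}{\a_{B_1}}\,u_{\pi^1},\qquad
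t=\frac{|B_1|}{|B_1|+|B_2|}.
\]

Suppose that (\ref{eq-tel}) holds with $\gamma_\pi\ne0$, and take $\psi=\pi^1$
and $i=1$. Different partitions with the same $\pi^1$ have different first
blocks, so they contribute different elements $\omega_t$ of $\cH$. Comparing
the components along the element that belongs to $\pi$ contradicts
(\ref{eq-gosper}).

Hence the $2^{m-1}-1$ functions $u_\pi$ of positive level are algebraically
independent over $\cR$. So are the corresponding quotients
$Z_\pi/m^{-\a_+}\in\cL$. Lemma~\ref{lem-trdeg} now proves Theorem~\ref{th-mon}.

\med
{\bf Interval constraints}. For a type $(T,s)$ put $y=\a_m+m-1-|T|$ and
\[
\Phi_{T,s}=\int_{\prod_{i\in T}[a_i,b_i]}\ \prod_{i\in T}\th_i^{\a_i-1}
\Big(s-\sum_{i\in T}\th_i\Big)^{y-1}\prod_{i\in T}d\th_i .
\]
Thus $\Phi_{[m-1],1}=Z$ and $\Phi_{\emptyset,s}=s^{\a_m+m-2}$. For $i\in T$ let
\[
J_i=b_i^{\a_i}\Phi_{T\setminus i,\,s-b_i}-a_i^{\a_i}\Phi_{T\setminus i,\,s-a_i}.
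\]
Write $\Phi=\Phi_{T,s}$. Integration by parts in $\th_i$ gives
$\a_i\sigma_m\Phi-y\,\sigma_i\Phi=J_i$. Also
$\sigma_m\Phi+\sum_{i\in T}\sigma_i\Phi=s\Phi$. Therefore
\begin{equation}\label{eq-recbox}
\sigma_m\Phi=\frac{ys\,\Phi+\sum_{i\in T}J_i}{y+\a_T},\qquad
\sigma_i\Phi=\frac{\a_i\,\sigma_m\Phi-J_i}{y}\quad(i\in T).
\end{equation}
The remaining shifts fix $\Phi$.

For a face $F$ of type $(T,s)$ with fixed coordinates $c_i$, set
$Z_F=\Phi_{T,s}\prod c_i^{\a_i}$. By (\ref{eq-recbox}) these $3^{m-1}$
functions satisfy a system of the form (\ref{eq-sys}). They all lie in $V$, by
downward induction on $|T|$. Indeed, $J_i$ is a combination of shifts of
$\Phi$, and the operators $\sigma_i-a_i$ and $\sigma_i-b_i$ isolate its two
terms.

For a vertex $v$, the function $Z_v$ is a constant times $v^\a$. Fix a vertex
$v^0$, a basis $e_1,\ldots,e_\rho$ of the group of vertex quotients, and one
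face of each type with $T\ne\emptyset$. We store the $m+\rho+N$ numbers
\begin{equation}\label{eq-state}
\a_1,\ldots,\a_m,\qquad e_1^\a,\ldots,e_\rho^\a,\qquad
Z_F/Z_{v^0}\ \mbox{ for the chosen faces}.
\end{equation}
If $F$ and $F'$ have the same type, then $Z_F/Z_{F'}=(v/v')^\a$, where $v$ and
$v'$ are their vertices with $\th_i=a_i$ for $i\in T$. So (\ref{eq-state})
determines every $Z_F/Z_{v^0}$ rationally, and $r(\S)\le m+\rho+N$.

All the functions (\ref{eq-state}) lie in $\cL$. The first $m+\rho$ belong to
$\cR$, and they are algebraically independent by the linear independence of
$\cH$. It remains to show that the $\Phi_{T,s}$ with $T\ne\emptyset$ are
algebraically independent over $\cR$. Put
\[
h_{T,s}=s^{y+\a_T-1}\,\frac{\Gamma(y)\prod_{i\in T}\Gamma(\a_i)}{\Gamma(y+\a_T)},
\qquad u_{T,s}=\Phi_{T,s}/h_{T,s},
\]
and give $(T,s)$ the level $|T|$. All $u_{\emptyset,s}$ equal $1$, and we
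identify them. The function $h_{T,s}$ is a rational multiple of an element of
$\cH$, and it satisfies (\ref{eq-recbox}) with all $J_i=0$. For
$\deg=-\nu_{\{m\}}$ its degree is $0$ if $T=\emptyset$ and $-1$ otherwise. So
Lemma~\ref{lem-tri} applies again. With $x_i=y+\a_{T\setminus i}$, the first
formula of (\ref{eq-recbox}) reads
\[
\Delta_mu_{T,s}=\sum_{i\in T}\frac{
\omega_{1-b_i/s}(x_i,\a_i)\,u_{T\setminus i,\,s-b_i}
-\omega_{1-a_i/s}(x_i,\a_i)\,u_{T\setminus i,\,s-a_i}}{x_i}.
\]

Suppose that (\ref{eq-tel}) holds. Choose $T$, and then the smallest $s$, with
$\gamma_{T,s}\ne0$. Choose $i\in T$, and consider (\ref{eq-tel}) for $\Delta_m$
and $\psi=(T\setminus i,s-b_i)$. Its right side contains the term
$\gamma_{T,s}\,\omega_{1-b_i/s}(x_i,\a_i)/x_i$. A term along the same element
of $\cH$ must have the same gamma factors and the same powers. So it comes from
a type $(T,s')$ and an endpoint $c\in\{a_i,b_i\}$ with $c/s'=b_i/s$. If its
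coefficient is nonzero, then $s'\ge s$, which forces $s'=s$ and $c=b_i$. Our
term is therefore alone in its component, contradicting (\ref{eq-gosper}). By
Lemma~\ref{lem-trdeg}, $r(\S)=m+N+\rho$.

Finally, $j$ positive numbers have at least $j+1$ distinct subset sums. Applied
to the lengths $b_i-a_i$, this gives
\[
N\ge\sum_{j=0}^{m-2}\binom{m-1}j(j+1)=(m+1)2^{m-2}-m .
\]
Projection onto the first $m-1$ coordinates shows that $\rho\ge m-1$. In the
other direction, $N\le3^{m-1}-2^{m-1}$ and $\rho\le2^{m-1}-1$. Both are
equalities for algebraically independent endpoints, since then different faces
have different types and the last coordinates of the vertices are
multiplicatively independent. This proves Theorem~\ref{th-box}.

\subsection{Proof of Theorem~\ref{th-lim}}

(i) Implied constants may depend on $\S$. Let $\tau\ge1$ bound the number of
operations per symbol on sequences of length $n$. The preceding proofs provide
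$d=r(\S)$ algebraically independent functions $f_1,\ldots,f_d$ among the $\a_i$
and $\mu_u$. By the proof of Lemma~\ref{lem-trdeg}, they are fixed rational
functions of the predictions on continuations of some bounded length $L$.

For $\sum_ik_i\le n-L$, the vector $(f_1,\ldots,f_d)(k+{\bf 1/2})$ is thus
obtained from the state by one of $2^{O(\tau)}$ rational maps of degree
$2^{O(\tau)}$. These maps have fewer than $d$ variables. By counting
coefficients, the image of each lies in a hypersurface of degree $2^{O(\tau)}$.
Multiply their equations, and let $D=2^{O(\tau)}$, $D\ge2$, bound the degree of
the product.

In all three cases $V$ is spanned by a vector $Y$ satisfying a system
(\ref{eq-sys}) without poles for positive $\a$. Substitute the $f_j$ into the
product, multiply by $Z^D$, and clear denominators. We obtain a nonzero function
\[
f(\a)=P(\a,Y(\a))\in\cB
\]
that vanishes at $k+{\bf 1/2}$ whenever $\sum_ik_i\le n-L$. Here $P(\a,X)$ is
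homogeneous of degree $D$ in $X$ and has degree $O(D)$ in $\a$.

A shift of $f$ corresponds to the operation
$P(\a,X)\mapsto P(\sigma_i\a,A_i(\a)X)$. Consider the $K$-span of the
polynomials obtained by at most $j$ such operations. It grows strictly with $j$
until it stabilizes, inside a space of dimension $D^{O(1)}$. So the final span
has a basis $P_1,\ldots,P_l$ obtained with $D^{O(1)}$ operations each. A
nonzero maximal minor of their coefficient matrix has degree $D^{O(1)}$. It is
therefore nonzero at some $\a^0=k^0+{\bf 1/2}$ with $\sum_ik_i^0\le D^{O(1)}$.

If $n>D^C$ for a large constant $C$, then all of $P_1,\ldots,P_l$ vanish at
$(\a^0,Y(\a^0))$. By Cramer's rule, every polynomial obtained by further
operations is a combination of them with coefficients regular at $\a^0$. Then
$f$ vanishes on $\a^0+\NN^m$, contradicting (U). Hence $n\le D^C=2^{O(\tau)}$,
that is, $\tau=\Omega(\log n)$.

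For interval constraints, the $\rho\ge1$ numbers $e_j^\a$ in (\ref{eq-state})
can be recomputed from the counts by repeated squaring. This takes $O(\log n)$
operations and leaves $m+N$ registers.

\medskip
(ii) By the Weierstrass theorem there is a polynomial $p$, positive on $\Theta$
and at least $1$ on $\S$, such that
\[
\int_\Theta p(\th)\,\th^{-{\bf 1/2}}d\th\le
e^\varepsilon\int_\S\th^{-{\bf 1/2}}d\th .
\]
Take the prior proportional to $p(\th)\th^{-{\bf 1/2}}$ on $\Theta$. Its
predictions are rational functions of the $m$ counts, because Dirichlet moments
are rational in the parameters. The redundancy bound follows from
(\ref{eq-cb}).

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem-diag}}

Put $x=\a_++1$, $\sigma=\sigma_m$ and $A=W+B/x$. We embed $K$ in the field of
formal Laurent series $\widehat K=\CC(\a_1,\ldots,\a_{m-1})((1/x))$. The shift
$\sigma$ extends to $\widehat K$ and preserves leading terms.

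We first check that $K[Y]\otimes_K\widehat K$ is an integral domain. The
entries of $\sigma_iY$ are linearly independent, so each $A_i$ is invertible
over $K$. Thus (\ref{eq-sys}) continues $Y$ meromorphically to $\CC^m$. A
meromorphic function on $\CC^m$ that is algebraic over $K$ is rational: a
polynomial multiple of it is integral over $\CC[\a]$, hence entire and of
polynomial growth. So $K$ is algebraically closed in $K(Y)$. In characteristic
zero this means that $K(Y)/K$ is a regular extension, and its tensor product
with any field over $K$ is a domain \cite[Chapter VIII, Section 4]{lang}.

Next we use the classical formal diagonalization (cf.\ \cite{ps}). There are
matrices $G={\rm Id}+\sum_{j\ge1}G_jx^{-j}$ and
$\Lambda=W+\sum_{j\ge1}\Lambda_jx^{-j}$, with $\Lambda$ diagonal, such that
$\sigma(G)A=\Lambda G$. Indeed, the coefficient of $x^{-j}$ prescribes
$G_jW-WG_j-\Lambda_j$ in terms of earlier coefficients. This can be solved
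because the $W_c$ are distinct.

Suppose now that the homogeneous polynomials $P\in K[X]$ of some fixed degree
with $P(Y)=0$ form a nonzero space. This space is stable under
$P(X)\mapsto P^\sigma(AX)$, where $\sigma$ acts on the coefficients. So is its
$\widehat K$-span. In the variables $X'=GX$, this map sends $fX'^{\,\nu}$ to
$\sigma(f)\Lambda^\nu X'^{\,\nu}$, where $\Lambda^\nu$ is the corresponding
monomial in the diagonal entries.

Take a nonzero element of the span with the fewest monomials in $X'$, say
$X'^{\,\nu^0}+\sum_{\nu\ne\nu^0}f_\nu X'^{\,\nu}$. By minimality, the map
multiplies it by $\Lambda^{\nu^0}$. Hence
$\sigma(f_\nu)\Lambda^\nu=f_\nu\Lambda^{\nu^0}$ for every $\nu$. If
$f_\nu\ne0$, the leading terms give $W^\nu=W^{\nu^0}$, contrary to
(\ref{eq-nonres}). So the element is a single monomial.

Thus a product of entries of $GY$ is zero in the domain
$K[Y]\otimes_K\widehat K$, and one entry of $GY$ is zero. This contradicts the
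linear independence of $Y$ over $K$.

\subsection{Proof of Lemma~\ref{lem-tri}}

Let $\cK_0$ be the field of fractions of $\cR$. Let $\cK_e$ be generated over
$\cK_0$ by the $u_\phi$ of levels at most $e$. These fields are stable under
shifts. Let $d\ge1$ be the first level whose functions are algebraically
dependent over $\cK_{d-1}$, and let $u$ be the vector of these functions.

The first step is the discrete form of Ostrowski's theorem (cf.\
\cite{karr,schneider,hs}). Take a monic polynomial $P$ over $\cK_{d-1}$ with
$P(u)=0$ whose leading monomial is least in a graded order. The polynomial
$P^{\sigma_i}(X+\Delta_iu)$ also vanishes at $u$ and has the same leading term,
so it equals $P$. All partial derivatives of $P$ inherit this invariance.
Choose a derivative, of order possibly zero, that has degree exactly one. By
(C), its linear coefficients $\gamma_\phi$ and its value at $u$ are constants.
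Therefore
\[
g=\sum_\phi\gamma_\phi u_\phi\in\cK_{d-1},
\]
with the $\gamma_\phi$ not all zero.

We next find solutions of (\ref{eq-tel}) in $\cK_0$. For $d=1$ we take
$g_\psi=g$, so let $d\ge2$. The $u_\psi$ of levels $1,\ldots,d-1$ are
independent variables over $\cK_0$, and we write $\partial_\psi$ for the
partial derivatives. If $\psi$ has level $e$, then $\partial_\psi$ commutes
with the shifts on $\cK_e$. Define a $K$-linear derivation $E$ of $\cK_{d-1}$
by
\[
Eh=(\deg h)\,h\quad(h\in\cH),\qquad
Eu_\psi=u_\psi\quad(\mbox{levels }1,\ldots,d-1).
\]
By the assumption on degrees, $E$ commutes with the shifts and
$E\Delta_ig=\Delta_ig$. Moreover $E\partial_\psi=\partial_\psi(E-1)$.

By (C), $Eg-g$ is a constant. After adding it to $g$ we have $Eg=g$. For $\psi$
of level $d-1$, the function $g_\psi=\partial_\psi g$ then satisfies
(\ref{eq-tel}) and $Eg_\psi=0$. Suppose that $g_\psi\in\cK_e$ with $e\ge1$, and
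let $\chi$ have level $e$. Since $\Delta_ig_\psi\in\cK_0$, the function
$\partial_\chi g_\psi$ is fixed by all shifts. It is therefore constant, and
$E$ annihilates it. But $E\partial_\chi g_\psi=-\partial_\chi g_\psi$, so
$\partial_\chi g_\psi=0$. Hence $g_\psi\in\cK_{e-1}$. Repeating the argument,
we find $g_\psi\in\cK_0$.

It remains to show that $g_\psi\in\cR$. The ideal
$\{f\in\cR:fg_\psi\in\cR\}$ is nonzero. It is stable under shifts, because
$\Delta_ig_\psi\in\cR$. Take a nonzero element of it with the fewest terms,
normalized to $f=1+\sum_{h\ne1}f_hh$. Each $\Delta_if$ lies in the ideal and
has fewer terms, so it is zero. By (C), $f$ is a nonzero constant. Hence
$g_\psi\in\cR$, as required.

\end{document}
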